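# A Contrast Threshold for Scale Invariant Image Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio $L_1/L_2$ on the image gradient is scale invariant, but it is used together with a box constraint, which is not. We ask how this combination behaves when the $N\times N$ pixel grid is refined. The answer is governed by the contrast $\kappa=\|\nabla u\|_2^2/\|\nabla u\|_1$. We compute the $\Gamma$-limit of the model, which agrees with the formal ratio exactly when $\kappa\ge1/2$. For piecewise constant images with horizontal and vertical edges, we prove that $1/2$ is also a sharp threshold for exact recovery. Above it, a number of low frequencies independent of $N$ suffices, with a weighted error that is linear in the noise. Below it, a positive fraction of all $N^2$ frequencies is necessary. Below a second explicit threshold, an image with values inside the box needs all but $\Theta(N)$ of them. The failure below $1/2$ extends to images of arbitrary geometry and to MRI sampling along radial lines.

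## 1. Introduction

A basic task in imaging is to reconstruct an $N\times N$ image $u$ from its Fourier coefficients
$$\hat u(k)=N^{-2}\sum_{x\in\mathbb Z_N^2}u(x)e^{-2\pi i k\cdot x/N}$$
on a mask $\Omega\subset\Lambda_N:=\mathbb Z^2\cap(-N/2,N/2]^2$. Rahimi, Wang, Dong, and Lou [10] proposed the $L_1/L_2$-grad model
$$\min_w\ \frac{\|\nabla w\|_1}{\|\nabla w\|_2}\quad\text{s.t.}\quad \hat w=\hat u\ \text{ on }\Omega,\quad 0\le w\le1. \tag{1.1}$$
Here $\nabla w$ lists the $2N^2$ periodic differences between adjacent pixels, and $0/0=0$. They added the box to prevent the ratio from being lowered by one very large entry, and they reconstructed the Shepp–Logan phantom almost exactly from six radial lines. We say that $u$ is *recovered from* $\Omega$ if it is the unique global minimizer of (1.1). As in [10], we speak of *model failure* if some feasible image has a smaller ratio than $u$.

Later work on this model is mainly algorithmic [11, 12]. Wang et al. [11] observed that recovery from low frequencies depends on the separation and the relative heights of the jumps, and they called for a theory. For sparse vectors, Xu et al. [13] proved that $L_1/L_2$ recovers every $s$-sparse vector if the ratio exceeds $3\sqrt s$ on the kernel; see [14] for an extension. This condition can be applied to $\nabla u$, but we will see that for low-pass masks it requires all but $O(N)$ of the $N^2$ frequencies.

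More is known for the total variation (TV). Building on the super-resolution theory of Candès and Fernandez-Granda [2], Holler and Wirth [7] considered images with $\Delta$-separated horizontal and vertical edges whose jumps keep one sign along each grid line. They proved that anisotropic TV recovers such an image from the frequencies $|k|_\infty\le C/\Delta$, and they bounded the $L^1$ error by the square root of the noise level. Continuum versions of concave gradient penalties are studied in [6]. We know of neither a super-resolution theorem nor a continuum limit for (1.1).

In this paper, we ask whether the box still protects the model as $N\to\infty$. The box forbids one large spike, but it allows many spikes of full height. We show that these are harmful when the average jump of $u$ is below half the width of the box, and harmless when it is above. In the second case we obtain exact recovery with cutoff of order $1/\Delta$ and no sign assumption on the jumps.

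Section 2 states the main theorem and computes the continuum limit. Section 3 contains the recovery guarantees and Section 4 the matching model failures. Section 5 concludes, and the longest proof is given in the Appendix.

## 2. Rationales of the contrast threshold

We identify an $N\times N$ image with a function on $\mathbb T^2=(\mathbb R/\mathbb Z)^2$ that is constant on pixels of side $1/N$. Images take values in $[0,1]$. The letters $C,c$ denote positive constants that may change from line to line.

For $u\in BV(\mathbb T^2;[0,1])$, let $T(u)$ be the variation of a slice of $u$, integrated over all horizontal and all vertical slices. Define $Q(u)$ in the same way from the sum of the squared jumps of a slice (see [1, Section 3.11] for slicing). Put
$$W=T-Q,\qquad R=T/\sqrt Q,\qquad \kappa=Q/T\in[0,1].$$
For an $N\times N$ image, $T=\|\nabla u\|_1/N$ and $Q=\|\nabla u\|_2^2/N$, so the objective of (1.1) is $\sqrt N R$. We call $\kappa$ the *contrast*. It is the average height of the jumps, weighted by their heights.

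### 2.1. Toy example

For $0<a<1$, consider a square on a uniform background,
$$u=\tfrac{1-a}2+a\,\mathbf 1_{[0,1/2)^2}.$$
Then $T=2a$, $Q=2a^2$, and $\kappa=a$, while $R=\sqrt2$ for every $a$. By [7], TV recovers all these images from a fixed number of frequencies.

Now overwrite about $tN/2$ pixels with a square black and white checkerboard. The area of this patch tends to zero, yet the ratio tends to
$$\frac{2a+t}{\sqrt{2a^2+t}}.$$
This is smaller than $\sqrt2$ for small $t>0$ if and only if $a<1/2$.

Theorem 2.2 shows that this computation predicts the behavior of (1.1). The model needs $O(1)$ low frequencies for $a>1/2$, a fraction of them bounded away from $0$ and $1$ for $1/3<a<1/2$, and all but $\Theta(N)$ for $a<1/3$.

### 2.2. Theoretical properties

**Definition 2.1.** A nonconstant $u:\mathbb T^2\to[0,1]$ is a *block image* with separation $\Delta$ if there are finite nonempty sets $X,Y\subset\mathbb T$, with all gaps at least $\Delta$, such that $u$ is constant on each cell of the grid $(X\times\mathbb T)\cup(\mathbb T\times Y)$. We write $V=X\times Y$ for the vertices, $d$ for the smallest modulus of a nonzero jump, and
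$$\gamma=\max\{\min(g,1-g): g\text{ is the value of }u\text{ on a cell}\}\le\tfrac12 .$$

**Theorem 2.2.** *Let $u$ be a block image and let $u_N$ be its samples at the pixel centers. Let $m_N$ be the smallest size of a low-pass mask $\{k\in\Lambda_N:|k|_2\le r\}$ from which $u_N$ is recovered. For large $N$, with constants depending on $u$:*

1. *if $\kappa>1/2$, then $m_N\le C$;*
2. *if $\kappa<1/2$, then $m_N\ge cN^2$;*
3. *if $\kappa>\gamma$, then $m_N\le(1-c)N^2$;*
4. *if $\kappa<\gamma$ and $0<u<1$, then $cN\le N^2-m_N\le CN$.*

The proof is completed in Section 4.3. We use two elementary facts about $\varphi_\lambda(t):=|t|-\lambda t^2$. The second is a linearization in the spirit of fractional programming [4].

**Lemma 2.3.**

(i) *For $a,b,c\in[0,1]$ we have $\varphi_1(a-c)\le\varphi_1(a-b)+\varphi_1(b-c)$.*

(ii) *Let $u,w$ be $N\times N$ images with $u$ nonconstant. Put $\lambda=1/(2\kappa(u))$ and $E=T-\lambda Q$. Then $R(w)\le R(u)$ implies $E(w)\le E(u)$.*

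*Proof.* Part (i) follows from
$$\varphi_1(a-b)=\iint_{0<s<t<1}|\mathbf 1_{(s,t]}(a)-\mathbf 1_{(s,t]}(b)|\,ds\,dt .$$
For (ii), note that $E(u)=T(u)/2$ and
$$T(w)\le R(u)\sqrt{Q(w)}\le R(u)\frac{Q(w)+Q(u)}{2\sqrt{Q(u)}}=\lambda Q(w)+\frac{T(u)}2.\qquad\square$$

### 2.3. The continuum limit

Let $R_N$ equal $R$ on $N\times N$ images and $+\infty$ elsewhere in $L^1(\mathbb T^2)$.

**Theorem 2.4.** *Sequences with bounded $R_N$ are precompact in $L^1$. The functionals $R_N$ $\Gamma$-converge in $L^1$ to*
$$\overline R(u)=\begin{cases}T(u)/\sqrt{Q(u)},& Q(u)\ge T(u)/2,\\[2pt] 2\sqrt{T(u)-Q(u)},& Q(u)\le T(u)/2,\end{cases}$$
*for $u\in BV(\mathbb T^2;[0,1])$, with $\overline R=+\infty$ otherwise.*

Thus scale invariance is lost below contrast $1/2$. On continuous images the limit is $2\sqrt{T}$.

*Proof.* Since $Q\le T$, we have $R\ge\sqrt T$. This gives compactness, and the lower bound outside $BV(\mathbb T^2;[0,1])$. For the rest we use difference quotients and shifted lattices, as in [3, 5].

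For $h>0$, define $T_h,Q_h,W_h$ as
$$\sum_{i=1}^2h^{-1}\int f\big(u(z+he_i)-u(z)\big)\,dz$$
with $f(t)=|t|,\ t^2,\ \varphi_1(t)$, respectively. It is classical that $T_h\to T$ as $h\to0$. A slice with derivative $\mu$ contributes $\iint(1-|s-t|/h)_+\,d\mu(s)\,d\mu(t)$ to $Q_h$. This tends to the sum of its squared jumps, and it is at most $|\mu|(\mathbb T)$ because increments are at most $1$. Hence $Q_h\to Q$ and $W_h\to W$.

Lemma 2.3(i) gives $W_h\le W_{h/n}$ for every integer $n\ge1$, so $W=\sup_hW_h$. Likewise $T=\sup_hT_h$. Both are therefore $L^1$-lower semicontinuous on $BV(\mathbb T^2;[0,1])$.

*Lower bound.* Let $\Phi(t,s)=\inf\{t'/\sqrt{t'-s}:t'\ge t,\ t'>s\}$. It equals $t/\sqrt{t-s}$ for $t>2s$ and $2\sqrt s$ for $t\le2s$, and it is continuous and nondecreasing in both variables. Since $R\ge\Phi(T,W)=\overline R$, the lower bound follows from semicontinuity.

*Upper bound.* For $\zeta\in[0,1)^2$, give pixel $x$ the value $u((x+\zeta)/N)$. Averaged over $\zeta$, these images have $T+W$ equal to $(T_{1/N}+W_{1/N})(u)\le(T+W)(u)$, and $L^1$ distance from $u$ at most some positive $\epsilon_N\to0$. Choose $\zeta$ for which $T+W+\epsilon_N^{-1/2}\|\cdot-u\|_{L^1}$ does not exceed its average. The resulting images $w_N$ converge to $u$, and semicontinuity forces $T(w_N)\to T(u)$ and $W(w_N)\to W(u)$. This settles the case $T(u)\ge2W(u)$.

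Otherwise choose $B=B_N$ with $2B^2/N\to2W(u)-T(u)$. Overwrite a square of $B\times B$ pixels of $w_N$ by zeros. This increases $T$ and $W$ by at most $4B/N\to0$, so by semicontinuity their limits are unchanged. Now replace the zeros by a $0/1$ checkerboard. This changes $T$ by $2B^2/N+O(B/N)$, and $W$ by $O(B/N)$ because $\varphi_1(1)=0$. The images still converge to $u$, and their ratios tend to $2\sqrt{W(u)}$. $\square$

## 3. Exact recovery

### 3.1. High contrast

Distances on $\mathbb T^2$ are taken in the maximum norm. The following theorem is proved in the Appendix.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $u$ be an $N\times N$ block image with $\kappa>1/2$, and let $K$ be an integer with*
$$\frac{C}{(2\kappa-1)d^3\Delta}\le K<\frac N2 .$$
*Then every $N\times N$ image $w$ with $R(w)\le R(u)$ satisfies*
$$\int_{\mathbb T^2}\min\Big\{1,\frac{\operatorname{dist}(z,V)}\Delta\Big\}|w-u|\,dz\le18\Big(\sum_{|k|_\infty\le K}|\hat w(k)-\hat u(k)|^2\Big)^{1/2}. \tag{3.1}$$
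*In particular, $u$ is recovered from every mask containing $\{|k|_\infty\le K\}$.*

**Remark 1.** Suppose the data on such a mask have an error of Euclidean norm at most $\epsilon$, and the constraint in (1.1) is relaxed to that tolerance. Then every minimizer has weighted error at most $36\epsilon$.

Inequality (3.1) becomes false if the hypothesis $R(w)\le R(u)$ is replaced by $T(w)\le T(u)$. Indeed, take a stripe and split one of its jumps into two half jumps displaced by $\pm t$. This preserves $T$, and the left side has order $t$ while the right side is $O(t^2)$.

### 3.2. Nearly complete sampling

Denote the set of highest frequencies by
$$\mathcal C(M)=\{k\in\Lambda_N:|k_1|,|k_2|>N/2-M\}.$$

**Proposition 3.2.** *An $N\times N$ block image $u$ is recovered from $\Omega$ in each of the following cases:*

(i) *$\kappa>\gamma$ and $\Lambda_N\setminus\Omega\subset\mathcal C(M)$, where $1\le M\le(\kappa-\gamma)\Delta N/13$;*

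(ii) *$0\in\Omega$ and $|\Lambda_N\setminus\Omega|<\Delta N/18$.*

*Proof.* Let $w=u+v\ne u$ be feasible. Since $v$ has mean zero, $\nabla v\ne0$.

(i) Put $\delta=M/N$. Along a row or column, $(-1)^jv(j)=f(j)$ for an exponential sum $f$ with frequencies in $[-2\pi\delta,2\pi\delta]$. Bernstein's inequality $\|f'\|_\infty\le2\pi\delta\|f\|_\infty$, together with $|f|\le1$ on $\mathbb Z$, gives $\|f\|_\infty\le2$. Hence $|v(x)+v(x')|\le4\pi\delta$ for adjacent pixels $x,x'$.

If $u(x)=u(x')=g$, the box gives $v(x),v(x')\in[-g,1-g]$. So $t=v(x)-v(x')$ satisfies $|t|\le2\gamma+4\pi\delta$, and with $\lambda=1/(2\kappa)$,
$$\kappa\varphi_\lambda(t)=\kappa|t|-t^2/2\ge(\kappa-\gamma-2\pi\delta)|t| .$$

Each row or column contains at most $1/\Delta$ jumps of $u$. The differences of $v$ along it involve at most $3M$ frequencies, so their maximum is at most $3\delta$ times their $L_1$ norm. Thus the support of $\nabla u$ carries at most a fraction $3\delta/\Delta$ of $\|\nabla v\|_1$. Since $\kappa\varphi_\lambda$ is $1$-Lipschitz on $[-1,1]$,
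$$\kappa N\big(E(w)-E(u)\big)\ge(\kappa-\gamma-2\pi\delta-6\delta/\Delta)\|\nabla v\|_1>0 .$$
Lemma 2.3(ii) gives $R(w)>R(u)$.

(ii) This is the argument of [13]. The vector $\nabla u$ has $s\le2N/\Delta$ nonzero entries. Parseval's identity gives
$$\|\nabla v\|_2^2\le N^{-2}|\Lambda_N\setminus\Omega|\,\|\nabla v\|_1^2,$$
so $\|\nabla v\|_1>3\sqrt s\|\nabla v\|_2$. Therefore
$$\|\nabla w\|_1\ge\|\nabla u\|_1+\|\nabla v\|_1-2\sqrt s\|\nabla v\|_2>\|\nabla u\|_1+\sqrt s\|\nabla v\|_2\ge\frac{\|\nabla u\|_1}{\|\nabla u\|_2}\|\nabla w\|_2.\qquad\square$$

## 4. Model failures

The checkerboard of the toy example changes the data. We must correct it so that the data are matched exactly and the box is respected. The next lemma says how large a correction is allowed. We write $\chi(x)=(-1)^{x_1+x_2}$.

**Lemma 4.1.** *Let $0<2\kappa_0<\theta\le1$. There is $\epsilon\in(0,1)$ such that $R(u+v)<R(u)$ whenever $u$, $u+p$, $u+v$ are $N\times N$ images with the following properties.*

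- *$\kappa(u)\le\kappa_0$, and $u$ is constant on a square $\Gamma$ of $B\times B$ pixels together with the adjacent pixels, where $B\ge1/\epsilon$ and $B^2\le\epsilon\|\nabla u\|_1$.*
- *$p$ is supported in $\Gamma$, $\|\nabla p\|_\infty\le\theta$, and at least $2(1-\epsilon)B^2$ entries of $\nabla p$ have modulus $\theta$.*
- *$\|\nabla(v-p)\|_1\le\epsilon B^2$.*

*Proof.* Choose $\epsilon$ with $\theta^2-2\epsilon>\kappa_0(2+6\epsilon)(\theta+2\epsilon)$. Put $t=\|\nabla u\|_1$ and $m=2B^2(\theta+2\epsilon)\le6\epsilon t$.

The vectors $\nabla u$ and $\nabla p$ have disjoint supports, and $\nabla p$ has at most $2B^2+2B$ nonzero entries. Hence $\|\nabla(u+v)\|_1\le t+m$. Since squaring is $2$-Lipschitz on $[-1,1]$,
$$\|\nabla(u+v)\|_2^2\ge\kappa t+2B^2(\theta^2-2\epsilon)>\kappa t\big(1+(2+6\epsilon)m/t\big)\ge\|\nabla u\|_2^2(1+m/t)^2.\qquad\square$$

We construct $v$ on $\mathbb Z^2$ and then periodize it. For a summable $f$, write $\tilde f(\xi)=\sum_xf(x)e^{-ix\cdot\xi}$. The periodization of $f$ has Fourier coefficients $N^{-2}\tilde f(2\pi k/N)$, and periodization does not increase $\|\nabla f\|_1$. We write $\operatorname{sinc}x=(\sin x)/x$.

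### 4.1. Radial lines and low-pass masks

For $0<\sigma\le1/2$, call a real sequence $h$ on $\mathbb Z$ *admissible* if $|h(t)|\le5\sigma(1+\sigma|t|)^{-2}$. Since $\sum_t\sigma(1+\sigma|t|)^{-2}\le5/2$, such a sequence has $\|h\|_1\le13$.

**Lemma 4.2.**

(i) *There is an admissible $h$ with $\tilde h=1$ on $[-\sigma,\sigma]$.*

(ii) *For each $\ell\in(0,1/4]$ there is $\delta_1>0$ such that, for all large $N$, some admissible $h$ is supported in $|t|\le\ell N$ and has $\tilde h(2\pi j/N)=1$ for all integers $|j|\le\delta_1N$.*

*Proof.* We use the classical cutoffs built by repeated convolution [8, Section 1.3]. For an integer $r\ge1$ let
$$h_r(t)=\frac{3\sigma}\pi\operatorname{sinc}(3\sigma t)\operatorname{sinc}(\sigma t)\operatorname{sinc}^r(\sigma t/r).$$
On $[-\pi,\pi]$, $\tilde h_r$ is the convolution of $\mathbf 1_{[-3\sigma,3\sigma]}$ with a probability density supported in $[-2\sigma,2\sigma]$. So $\tilde h_r=1$ on $[-\sigma,\sigma]$. Moreover
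$$|h_r(t)|\le4\sigma(1+\sigma|t|)^{-2}|\operatorname{sinc}(\sigma t/r)|^r .$$
This proves (i).

For (ii), take $r=\lfloor\sigma\ell N/e\rfloor$, so that $\sum_{|t|>\ell N}|h_r(t)|\le10e^{-r}$. Choose $\delta_1$ with $2\delta_1\log(e/\ell)<\sigma\ell/e$. Then $2\pi\delta_1<\sigma$ and $\delta_1<\ell$. Put $K=\lceil\delta_1N\rceil$ and $t_i=i\lfloor\ell N/K\rfloor$ for $|i|\le K$. The Lagrange functions
$$L_i(t)=\prod_{i'\ne i}\frac{\sin(\pi(t-t_{i'})/N)}{\sin(\pi(t_i-t_{i'})/N)}$$
reproduce all trigonometric polynomials of period $N$ and degree at most $K$. Each sine in the denominator has modulus at least $\ell|i-i'|/K$, so
$$|L_i|\le(K/\ell)^{2K}/(K!)^2\le(e/\ell)^{2K}.$$

Delete the values of $h_r$ at $|t|>\ell N$, and add $\sum_{|t|>\ell N}h_r(t)L_i(t)$ at each node $t_i$. This preserves $\tilde h_r(2\pi j/N)$ for $|j|\le K$. The added values are at most $10e^{-r}(e/\ell)^{2K}$, which decays exponentially in $N$. For large $N$ they are below $\sigma(1+\sigma N)^{-2}$, so the result is admissible. $\square$

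The next theorem makes no assumption on the shape of the edges. In case (a), the image may attain both ends of the box.

**Theorem 4.3.** *Fix $\kappa_0,\eta,\ell\in(0,1/2)$ and $L$ lines through the origin of $\mathbb R^2$. There are $\delta>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $u$ be an $N\times N$ image with $T(u)\ge\ell$ and $\kappa(u)\le\kappa_0$ that equals a constant $g\in[\eta,1-\eta]$ on an axis-parallel square of side $\ell$. Assume that*

(a) *all the lines have rational or infinite slope, or*

(b) *$\eta\le u\le1-\eta$ everywhere.*

*If every $k\in\Omega$ lies within Euclidean distance $\delta N$ of one of the lines, then $u$ is not a minimizer of (1.1).*

*Proof.* Decrease $\eta$ so that $\theta:=1-2\eta>2\kappa_0$, and take $\epsilon$ from Lemma 4.1. Fix an integer $b\ge1/\epsilon$. We will choose, in this order, a multiple $n$ of $b$, a number $\sigma\le1/n$, and vectors $a_1,\dots,a_L\in\mathbb Z^2$ with a common maximum norm $q\ge1$.

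*The patch.* Put $B=nq$, and let $\Gamma$ be a square of $B\times B$ pixels at the center of the square on which $u=g$. Divide $\Gamma$ into $b\times b$ blocks. Let $\chi'$ equal $\chi$ times an independent random sign on each block, and zero outside $\Gamma$. Define
$$p=(\tfrac12-g)\mathbf 1_\Gamma+(\tfrac12-\eta)\chi' .$$
On each block, $g+p$ alternates between $\eta$ and $1-\eta$. So $p$ is as required in Lemma 4.1.

*The correction.* For an admissible $h$ put
$$H_jf(x)=\sum_th(t)f(x-ta_j),\qquad v=\prod_{j=1}^L(I-H_j)\,p .$$
Products of directional filters are the usual way to build invisible images in tomography [9]. Each $I-H_j$ has norm at most $14$ on $\ell^1$ and on $\ell^\infty$, and
$$v-p=-\sum_j\prod_{i<j}(I-H_i)H_jp. \tag{4.1}$$

An orbit $x+\mathbb Za_j$ meets $\Gamma$ in at most $n$ consecutive points, so $\|H_jp\|_\infty\le5\sigma n$. It meets each block in at most $b$ points. Let $x$ be its first point in $\Gamma$. Since $\sigma n\le1$, we have $|h(t-i)|\le20\sigma(1+\sigma|t|)^{-2}$ for $0\le i<n$. Independence of the signs gives
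$$\big(\mathbb E|H_j\chi'(x+ta_j)|^2\big)^{1/2}\le20\sqrt{bn}\,\sigma(1+\sigma|t|)^{-2}.$$
At most $2qB=2B^2/n$ orbits meet $\Gamma$. Summing over them and over $t$, we get $\mathbb E\|H_j\chi'\|_1\le100B^2\sqrt{b/n}$.

Fix signs for which $\sum_j\|H_j\chi'\|_1$ does not exceed its mean. Since $\|\nabla\mathbf 1_\Gamma\|_1=4B\le4B^2/n$, identity (4.1) yields
$$\|\nabla(v-p)\|_1\le CL14^LB^2\sqrt{b/n},\qquad\|v-p\|_\infty\le5L14^L\sigma n .$$
Choose $n$ and then $\sigma$ so that these bounds are at most $\epsilon B^2$ and $\eta/2$. These choices do not depend on $q$, the $a_j$, or $h$. Finally,
$$\tilde v(2\pi k/N)=\tilde p(2\pi k/N)\prod_j\big(1-\tilde h(2\pi k\cdot a_j/N)\big). \tag{4.2}$$

*Case (a).* Let the $a_j$ be integer normals to the lines, scaled to a common maximum norm $q$. Take $h$ from Lemma 4.2(ii), with $\ell/(4Lq)$ in place of $\ell$. With $\delta=\delta_1/(2q)$, the product (4.2) vanishes on $\Omega$. For large $N$, $v$ is supported in the square on which $u=g$, and there $\eta\le u+p\le1-\eta$. Hence $0\le u+v\le1$.

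*Case (b).* Let $\nu_j$ be normals to the lines with $|\nu_j|_\infty=1$. Dirichlet's approximation theorem provides $q\ge1$ and $a_j\in\mathbb Z^2$ with $|q\nu_j-a_j|_\infty\le\sigma/(4\pi)$. In particular $|a_j|_\infty=q$. Take $h$ from Lemma 4.2(i) and $\delta=\sigma/(8\pi q)$. If $k\in\Lambda_N$ is within $\delta N$ of line $j$, then
$$|k\cdot a_j|\le\sqrt2\,q\delta N+\sigma N/(4\pi)\le\sigma N/(2\pi).$$
So (4.2) vanishes on $\Omega$. Up to translation, $v-p$ is a summable function that is independent of $N$ and affine in $g$. Its periodization is therefore bounded by $\eta$ for large $N$, and again $0\le u+v\le1$.

In both cases $B$ is independent of $N$, so $B^2\le\epsilon\ell N\le\epsilon\|\nabla u\|_1$ for large $N$. Lemma 4.1 applies. $\square$

### 4.2. Missing only the highest frequencies

When only the highest frequencies are missing, the patch cannot change the local mean. Its jumps are then limited to about $2\gamma$, which explains the second threshold.

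**Proposition 4.4.** *Let $u$ be a block image with $0<u<1$ and $\kappa<\gamma$. There is $C_0$ such that, for large $N$, $u_N$ is not a minimizer for any mask disjoint from $\mathcal C(C_0\sqrt N)$.*

*Proof.* Take $\epsilon$ from Lemma 4.1 with $\kappa<\kappa_0<\gamma$ and $\theta=2\gamma$. Let $B=\lfloor(\epsilon\|\nabla u_N\|_1)^{1/2}\rfloor$, which has order $\sqrt N$. Place $\Gamma$ at the center of a cell whose value attains $\gamma$.

Let $\sigma=2\pi C_0/\sqrt N$ and $F(t)=\frac\sigma{2\pi}\operatorname{sinc}^2(\sigma t/2)$. This is a probability distribution on $\mathbb Z$, with $\tilde F(\xi)=(1-|\xi|/\sigma)_+$ on $[-\pi,\pi]$ and $\sum_{|t|>s}F(t)\le C/(\sigma s)$. Put
$$p=\gamma\chi\mathbf 1_\Gamma,\qquad v=\gamma\chi\cdot\big((F\otimes F)*\mathbf 1_\Gamma\big).$$
The periodization of $v$ has spectrum in $\mathcal C(C_0\sqrt N)$. It is bounded by $\gamma$ everywhere, and by $O(1/(\sigma N))=o(1)$ outside the chosen cell. So $u_N+v$ is feasible for large $N$.

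Splitting the convolution at distance $s=\sqrt{B/\sigma}$ gives
$$\|\nabla(v-p)\|_1\le4\|v-p\|_1\le C\big(sB+B^2/(\sigma s)\big)=2CB^2/\sqrt{\sigma B}.$$
This is at most $\epsilon B^2$ if $C_0$ is large, and Lemma 4.1 applies. $\square$

### 4.3. Proof of Theorem 2.2

For large $N$, $u_N$ is a block image with separation $\Delta/2$ and the same $d$ and $\gamma$ as $u$. Also $T(u_N)\to T(u)$ and $\kappa(u_N)\to\kappa(u)$. Enlarging a mask preserves recovery.

Part 1 follows from Theorem 3.1. If $\kappa<1/2$, then some cell has a value in $(0,1)$. Part 2 then follows from Theorem 4.3(a) with a single line.

For $0<M\le N/7$, the set of $k\in\Lambda_N$ with $|k|_2>\sqrt2(N/2-M)$ contains $\mathcal C(M)$ and is contained in $\mathcal C(3M)$. Moreover $|\mathcal C(M)|=(2M+O(1))^2$. Part 3 follows from Proposition 3.2(i) with $M=cN$. Part 4 follows from Proposition 3.2(ii) with $M=c\sqrt N$ and from Proposition 4.4. $\square$

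**Remark 2.** For any block image $u$ and $0<a<1/3$, the image $\frac12+a(u-\frac12)$ falls under part 4. Hence every sufficient condition that depends only on $\nabla u$ up to scale, such as that of [13], needs $N^2-O(N)$ low frequencies.

Without the box, recovery is invariant under this rescaling, and the proof of Proposition 3.2(ii) remains valid. So without the box *every* block image needs $N^2-\Theta(N)$ low frequencies. For $\kappa>1/2$, the box reduces this number to $O(1)$.

## 5. Conclusions and future works

On fine grids, the box constraint determines what the $L_1/L_2$-grad model can recover. If the average jump exceeds half the width of the box, the model recovers block images stably from a bounded number of frequencies. If it is below half the width, an invisible checkerboard lowers the ratio, even for images that TV recovers.

Our results concern global minimizers. They say nothing about the output of ADMM, and the constants are not optimized for practical resolutions. We have not settled the borderline cases $\kappa=1/2$ and $\kappa=\gamma$, or the best dependence on $d$ in Theorem 3.1. It also remains to prove recovery by (1.1) of high-contrast images with curved edges from few radial lines.

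## Appendix: proof of Theorem 3.1

Put $v=w-u$, $\lambda=1/(2\kappa)\in[1/2,1)$, and $\alpha=(1-\lambda)d$. By Lemma 2.3(ii), $E(w)\le E(u)$. For a step function on $\mathbb T$, let $E$ be the sum of $\varphi_\lambda$ over its jumps. Then $E$ of an image is the integral of $E$ over its rows and columns. All constants below are absolute, and we ignore points on pixel boundaries.

We first show that each slice of $w$ is a slice of $u$ with displaced jumps, plus a controlled remainder. Comparing rows with columns then shows that $v$ essentially does not change sign locally, except across a vertex. Finally, we match this sign pattern with a trigonometric polynomial.

**Lemma A.1.** *Let $a,b:\mathbb T\to[0,1]$ be step functions. Suppose that $a$ jumps only at the points $x_i$ of $X$, by amounts $d_i$ with $d_i=0$ or $|d_i|\ge d$. Put*
$$F=\{x:\operatorname{dist}(x,X)\ge\Delta/8\},\qquad D=E(b)-E(a)+\frac{13}\Delta\int_F|b-a| .$$
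*Then $b-a=r+\sum_ic_i\mathbf 1_{I_i}$, where each $I_i$ is empty or an interval of length at most $\Delta/4$ with endpoint $x_i$. Moreover, with $s_i=\sup_{|x-x_i|\le\Delta/3}|r(x)|$:*

(i) *if $I_i\neq\emptyset$, then $|c_i|\ge d$ and $s_i\le d/8$;*

(ii) *$\operatorname{Var}(r)+\sum_is_i\le CD/(\alpha d)$.*

*Proof.* In the middle third of the gap $(x_i,x_{i+1})$, choose a continuity point $\xi_i$ of $b$ at which $|b-a|$ is at most its mean over that third. Let $G_i=[\xi_{i-1},\xi_i]$, which contains $\{|x-x_i|\le\Delta/3\}$. Let $j_1,j_2,\dots$ be the jumps of $b$ in $G_i$, with $|j_1|$ largest. Write $M_i=\sum_lj_l$ and $S_i=\sum_l|j_l|$, and define
$$e_i=\sum_l\varphi_\lambda(j_l)-\varphi_\lambda(M_i),\qquad\epsilon_i=|b-a|(\xi_{i-1})+|b-a|(\xi_i),\qquad m_i=\frac1\Delta\int_{F\cap G_i}|b-a| .$$

Since $\varphi_\lambda=(1-\lambda)|\cdot|+\lambda\varphi_1$, Lemma 2.3(i) gives
$$e_i\ge(1-\lambda)(S_i-|M_i|)\ge0. \tag{A.1}$$
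We have $|M_i-d_i|\le\epsilon_i$ and $\sum\epsilon_i\le6\sum m_i$. As $\varphi_\lambda$ is $1$-Lipschitz on $[-1,1]$, we also have $\sum e_i\le E(b)-E(a)+\sum\epsilon_i$. Thus $D_i:=e_i+\epsilon_i+m_i$ satisfies $\sum D_i\le D$.

*Case 1: $d_i=0$ or $D_i\ge\alpha d/104$.* Take $I_i=\emptyset$ and $r=b-a$ on $G_i$. By (A.1),
$$\operatorname{Var}(r;G_i)\le S_i+|d_i|\le2|d_i|+D_i/\alpha\le CD_i/(\alpha d).$$
Also $s_i\le\epsilon_i+\operatorname{Var}(r;G_i)$.

*Case 2: $|d_i|\ge d$ and $D_i<\alpha d/104$.* Then $S_i\ge|M_i|\ge d/2$. The definition of $e_i$ gives $|j_1|S_i\ge\sum_l j_l^2\ge M_i^2-e_i/\lambda$. Therefore
$$S_i-|j_1|\le\frac{S_i^2-M_i^2+e_i/\lambda}{S_i}\le\frac{2e_i}{1-\lambda}+\frac{4e_i}d\le\frac{6e_i}\alpha ,$$
and so $|j_1-d_i|\le6D_i/\alpha$.

Let $a'$ be obtained from $a$ on $G_i$ by moving its jump to the position of $j_1$, and put $r=b-a'$. Then $a'-a=\pm d_i\mathbf 1_{I_i}$, where $I_i$ is the interval between the two positions. Moreover
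$$\operatorname{Var}(r;G_i)\le12D_i/\alpha,\qquad\sup_{G_i}|r|\le13D_i/\alpha\le d/8 .$$
In particular $|b-a|\ge7d/8$ on $I_i$. If $I_i$ were longer than $\Delta/4$, we would get $m_i\ge7d/64>D_i$, which is impossible.

The function $r$ is continuous at every $\xi_i$, so summing over $i$ proves (ii). $\square$

Apply Lemma A.1 to every row and, with $Y$ in place of $X$, to every column. Use one decomposition for each row or column of pixels. Let $\mathcal R$ be the integral of $\operatorname{Var}(r)+\sum s_i$ over all rows and columns.

Let $\rho\le\Delta/48$, with $1/\rho$ an integer, be a scale to be fixed later. Put
$$\omega(z)=\min\{1,\operatorname{dist}(z,V)/\rho\},\qquad Z=\int\omega|v| .$$
We have $\omega=1$ on $F\times\mathbb T$ and on the corresponding set for columns. Since $E(w)\le E(u)$, Lemma A.1 gives
$$\mathcal R\le\frac{CZ}{\alpha d\Delta}. \tag{A.2}$$

A *tile* is an open square $U$ of side $2\rho$ centered at a point of $(\rho\mathbb Z)^2$. Let $U^*$ be the concentric square of side $4\rho$. Both families have bounded overlap.

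**Lemma A.2.** *For each tile $U$ there are an affine function $\psi_U$, with $|\psi_U|\le4$ on $U$, and a set $O_U\subset U$ such that*
$$\psi_Uv\ge\omega|v|\ \text{ on }U\setminus O_U,\qquad\sum_U\int_{O_U}|v|\le C\rho\mathcal R/d .$$

*Proof.* Call $z=(x,y)$ *regular* if the remainder $r$ of its row has variation at most $d/8$ on $[x-2\rho,x+2\rho]$, and the same holds for its column. By Markov's inequality, the irregular points have measure at most $32\rho\mathcal R/d$. Since $|v|\le1$, we may put them in the sets $O_U$. Call a regular point *large* if $|v|>d/4$ there, and *small* otherwise.

*Step 1: the row through a large point.* Let $(x,y)$ be large with $v(x,y)>0$. We claim that $v(\cdot,y)\ge-d/8$ on the window $[x-2\rho,x+2\rho]$, and that one of the following holds:

- (A) $v(\cdot,y)>d/8$ on the whole window;
- (B) there is $x_i\in X$ with $|x-x_i|\le\Delta/4$ such that $v(\cdot,y)>d/8$ between $x_i$ and $x$, including at $x$.

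If the window meets no $I_i$, then $v=r$ on it and (A) holds. If it meets $I_i$, then it lies within $\Delta/3$ of $x_i$, where $|r|\le d/8$. This forces $x\in I_i$ and $c_i\ge d$, and the claim follows with (B). The analogous statements hold for columns and for negative values.

*Step 2: large points of opposite signs.* Let $(x,y)$ and $(x',y')$ be large points of one tile with $v(x,y)>0>v(x',y')$. Step 1 for their columns gives
$$v(x',y)\le d/8,\qquad v(x,y')\ge-d/8 .$$
Hence both rows satisfy (B), necessarily with the same $x_i$. Moreover $x'$ is not between $x_i$ and $x$, and $x$ is not between $x_i$ and $x'$. So $x_i$ separates $x$ from $x'$. In the same way, some $y_j\in Y$ separates $y$ from $y'$.

A tile meets at most one grid line in each direction. Thus, if $U$ has large points of both signs, it contains a vertex $(x_i,y_j)$, all positive large points lie in one quadrant at that vertex, and all negative ones lie in the opposite quadrant. In this case set
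$$\psi_U=\rho^{-1}\big(\pm(x-x_i)\pm(y-y_j)\big),$$
with the signs of the quadrant containing the positive points. If $U$ has large points of only one sign, let $\psi_U=\pm1$ be that sign. In both cases $\psi_Uv\ge\omega|v|$ at all large points of $U$.

*Step 3: small points.* Let $\tau$ be the odd function with $\tau(t)=\min\{t,(d/2-t)_+\}$ for $t\ge0$, and put $f=\tau(v)$. Then $f=v$ at small points. In each slice, $f=0$ on the intervals $I_i$ and $f=\tau(r)$ elsewhere. Hence
$$T(f)\le2\mathcal R,\qquad\int_{\operatorname{dist}(x,X)\le3\rho}|f|\le6\rho\mathcal R. \tag{A.3}$$
Write $T(f;U^*)$ for the part of $T(f)$ inside $U^*$. There are three kinds of tiles.

First, suppose that $U^*$ meets a vertical grid line. Put all small points of $U$ in $O_U$, and take $\psi_U=1$ if $U$ has no large point. The total cost of these tiles is at most $C\rho\mathcal R$ by (A.3).

Second, suppose that $U^*$ meets no vertical grid line and that $U$ has a large point, say a positive one. By Step 2, $\psi_U=1$. By Step 1, the negative part $f_-$ vanishes on a horizontal segment of length $\rho$ in $U^*$. Any point of $U^*$ can be joined to any point of this segment by a horizontal move followed by a vertical move. Bounding $f_-$ by its variation along this path, and averaging over the segment, gives
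$$\int_{U^*}f_-\le16\rho\,T(f;U^*).$$
Put the small points with $v<0$ in $O_U$.

Third, suppose that $U^*$ meets no vertical grid line and that $U$ has no large point. Let $\bar f$ be the mean of $f$ on $U$, say $\bar f\ge0$. Poincaré's inequality gives
$$\int_Uf_-\le\int_U|f-\bar f|\le C\rho\,T(f;U^*).$$
Take $\psi_U=1$ and put the small points with $v<0$ in $O_U$.

The opposite signs are treated symmetrically. Summing over the tiles and using (A.3) completes the proof. $\square$

Let $(\beta_U)$ be a smooth nonnegative partition of unity subordinate to the tiles, with derivatives of order $j\le2$ bounded by $C\rho^{-j}$. Put $\psi=\sum_U\beta_U\psi_U$. Then $|\psi|\le4$, and $\|\psi\|_*\le C$ in the norm
$$\|f\|_*=\max_{|\nu|\le2}\rho^{|\nu|}\|\partial^\nu f\|_\infty .$$
Lemma A.2 gives
$$Z\le\int\psi v+C\rho\mathcal R/d. \tag{A.4}$$

**Lemma A.3.** *If $K\rho$ exceeds a suitable absolute constant, there is a real trigonometric polynomial $P$, of degree at most $K$ in each variable, with $|P-\psi|\le\omega/2$.*

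*Proof.* Let $J$ be convolution with a tensor product Jackson kernel. This kernel is nonnegative, has degree at most $K$ in each variable, and has integral one and first absolute moment at most $C/K$. Hence
$$\|Jf-f\|_\infty+\rho\|\nabla(Jf-f)\|_\infty\le C\|f\|_*/(K\rho).$$

Disjoint bumps of radius $\rho$ at the vertices define a linear extension operator $\mathcal B$ on $\ell^\infty(V)$ with $\|\mathcal Bc\|_*\le C\|c\|_\infty$. For large $K\rho$, the map $c\mapsto(J\mathcal Bc)|_V$ is within $1/2$ of the identity. So there is $c$ with $\|c\|_\infty\le C/(K\rho)$ such that $P=J(\psi+\mathcal Bc)$ agrees with $\psi$ on $V$.

Then $|P-\psi|+\rho|\nabla(P-\psi)|\le C/(K\rho)$. Since $P-\psi$ vanishes on $V$, we get $|P-\psi|\le C\omega/(K\rho)$. $\square$

*Proof of Theorem 3.1.* Let $A=\big(\sum_{|k|_\infty\le K}|\hat v(k)|^2\big)^{1/2}$. The Fourier coefficients of $v$ as a function on $\mathbb T^2$ are the $\hat v(k)$ times factors of modulus at most one. Since $|P|\le9/2$, Parseval's identity gives $|\int Pv|\le\frac92A$. Combining (A.4), Lemma A.3, and (A.2), we obtain
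$$Z\le\frac92A+\frac Z2+\frac{C\rho}{\alpha d^2\Delta}\,Z .$$
Choose $\rho$ comparable to $\alpha d^2\Delta$ and small enough that the last term is at most $Z/4$. Then $Z\le18A$, which implies (3.1) because $\rho\le\Delta$.

Finally, $\alpha d^2=(1-\lambda)d^3\ge(2\kappa-1)d^3/2$. So the hypothesis on $K$ makes $K\rho$ as large as Lemma A.3 requires. $\square$
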